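# What a Stale Jacobian Is Worth: Lower and Upper Bounds for Full-Batch Training under Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Simpson-Porco and Grosse model nonlinear training by letting the Jacobian range over the matrices $(I+M)J(I+N)^\top$. We ask how fast any optimizer can converge on this set when it knows $J$ and receives exact gradients. Suppose that $\|M\|,\|N\|\le 2^{-b}$ with $b\ge7$, and let $\kappa$ be the condition number of $J^\top J$.

If the perturbation can change adversarially at every step, we find the minimax rate exactly, in the limit where the extreme singular values have large multiplicity. Damped Gauss–Newton without momentum attains it, and needs $\Theta(1+4^{-b}\kappa)$ steps to halve the error.

If the gradients instead come from one convex loss whose Hessian stays in the corresponding set, the worst-case number of steps for large $\kappa$ lies between $\frac18\kappa^{1/(b+3)}$ and $12\,\kappa^{1/(b-6)}$. All lower bounds allow randomized optimizers.

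## 1 Introduction

Curvature information is expensive, so optimizers such as K-FAC compute it occasionally and reuse it for many steps (Martens & Grosse, 2015). By the time it is used, it describes a slightly different Jacobian. How much can such information still help?

Bao, Simpson-Porco and Grosse (henceforth Bao et al.) provide a model in which to ask this. They surround a nominal Jacobian $J$ with small left and right multiplicative perturbations. They then certify the rate of a given optimizer against every sequence of perturbations, using a linear matrix inequality (LMI).

Their analysis leaves room for improvement in two places. First, the optimizers they study treat all directions alike and make no use of $J$. Second, the perturbation may change arbitrarily between steps, so the gradients need not belong to any one loss.

In this work, we quantify both. Let $\kappa$ be the nominal condition number, and let both perturbations have norm at most $2^{-b}$, with $b\ge7$.

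1. **Under arbitrary drift, knowing $J$ buys a constant factor.** One damped Gauss–Newton step per gradient gives an effective condition number of about $4\cdot4^{-b}\kappa$ for large $\kappa$. When the extreme singular values have large multiplicity, no optimizer has a better rate (Theorems 1 and 2).

2. **For a fixed convex loss, knowing $J$ buys an exponent.** A recursive method with many damping levels needs $O(\kappa^{1/(b-6)})$ gradients (Theorem 3). For some $J$, every optimizer needs $\Omega(\kappa^{1/(b+3)})$ gradients, even on quadratics (Theorem 4).

The optimal exponent in the second case is therefore $1/(b+O(1))$. In comparison, the condition-number guarantee for momentum or conjugate gradients has exponent $1/2$, whichever single preconditioner is used. The separation between the two cases also holds on the power-law spectrum simulated by Bao et al. (Corollary 5).

Finally, we note the scope of these results. They concern exact gradients, with no minibatch or label noise, and the lower bounds need enough dimensions relative to the number of steps. The fixed-loss upper bound covers nonquadratic convex losses, but not general nonconvex networks.

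## 2 Background

Section 2.1 defines the uncertainty set and the class of optimizers. Section 2.2 gives the two gradient models, and Section 2.3 recalls what one preconditioner guarantees. Appendix A lists the notation.

### 2.1 Problem setup

As in Section 3.3 of Bao et al., we choose coordinates in which the nominal Jacobian $J\in\mathbb R^{d\times d}$ is diagonal and positive. Let $H=J^\top J$ have extreme eigenvalues $\mu<L$, and put $\kappa=L/\mu$. For $0\le\delta_M<1$ and $0<\delta_N<1$, their equation (22) defines

$$\mathcal J=\{(I+M)J(I+N)^\top:\ \|M\|\le\delta_M,\ \|N\|\le\delta_N\}.$$

We write $\mathcal H=\{J'^\top J':J'\in\mathcal J\}$ and keep all orders in $M$ and $N$. Norms are Euclidean or spectral, and $\|x\|_P^2=x^\top Px$.

An *optimizer* is any measurable, possibly randomized rule that chooses $\theta_k$ from the gradients $g_0,\dots,g_{k-1}$. It knows $J$, $\delta_M$ and $\delta_N$, and has unlimited memory and computation. It does not know the minimizer $\theta^*$. We take the initial guess to be the origin, so the initial error is $\|\theta^*\|$.

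### 2.2 Two gradient models

**Drift model.** The gradient is $g_k=H_k(\theta_k-\theta^*)$. An adversary chooses $H_k\in\mathcal H$, knowing $\theta^*$ and $\theta_0,\dots,\theta_k$. This is the noiseless model of Bao et al., before their first-order expansion in $M$ and $N$.

**Fixed-loss model.** The gradient is $g_k=\nabla\mathcal L(\theta_k)$, where $\mathcal L$ is an unknown $C^2$ function with $\nabla^2\mathcal L(\theta)\in\mathcal H$ for every $\theta$.

Both models contain the quadratic loss with a constant unknown Jacobian in $\mathcal J$. That case amounts to solving a current Gauss–Newton system with the help of an old Jacobian.

### 2.3 The guarantee from one preconditioner

Suppose that a matrix $D\succ0$ satisfies $D\preceq H'\preceq K_DD$ for all $H'\in\mathcal H$. In the fixed-loss model, Nesterov's method preconditioned by $D$ then needs $O(\sqrt{K_D})$ gradients per digit of accuracy. This is the best earlier guarantee we know for that model.

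Let $e_\mu,e_L$ be unit eigenvectors for $\mu,L$, and take

$$M=0,\qquad N=\delta_Ne_\mu e_L^\top. \tag{1}$$

This raises the curvature along $e_\mu$ from $\mu$ to $\mu+\delta_N^2L$. Hence $K_D\ge1+\delta_N^2\kappa$ for every $D$, and the guarantee still grows as $\sqrt\kappa$.

## 3 Convergence rates with a known nominal Jacobian

Section 3.1 solves the drift model. Section 3.2 gives the recursive method for a fixed loss, and Section 3.3 gives the corresponding lower bound. The proofs are deferred to Appendix B.

### 3.1 The minimax rate under drift

Put $\varepsilon=\delta_N^2/(1-\delta_N^2)$, and let $t$ minimize

$$F(t)=\frac{(1+\varepsilon t/\mu)(1+\varepsilon t/L)}{(1-\mu/t)(1-L/t)}\qquad\text{over }t>L.$$

A minimizer exists because $F$ tends to infinity at both ends of the interval. Define

$$K=\Big(\frac{1+\delta_M}{1-\delta_M}\Big)^2F(t),\qquad \rho=\frac{K-1}{K+1},$$

$$\nu=\frac{\delta_N^2(t-\mu)(t-L)-\mu L}{t},\qquad \eta=\frac{(1+\rho)(1-\mu/t)(1-L/t)}{(1+\delta_M)^2}.$$

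**Theorem 1** (Rate of damped Gauss–Newton). *The damping $\nu$ is nonnegative. Let $P=H+\nu I$. In the drift model, the update $\theta_{k+1}=\theta_k-\eta P^{-1}g_k$ satisfies*

$$\|\theta_{k+1}-\theta^*\|_P\le\rho\,\|\theta_k-\theta^*\|_P.$$

**Theorem 2** (Lower bound under drift). *Let $k\ge0$ and $n\ge3k+3$.*

*(a) Suppose that $\mu$ and $L$ both have multiplicity at least $n$. There are a random $\theta^*\ne0$ of fixed norm and a randomized adversary such that every optimizer satisfies*

$$\mathbb E\|\theta_k-\theta^*\|_P^2\ \ge\ \Big(1-\frac2{n-3k}\Big)^{k+1}\rho^{2k}\,\|\theta^*\|_P^2 .$$

*(b) If only $\mu$ is assumed to have multiplicity at least $n$, the same holds with $\rho$ replaced by $(K'-1)/(K'+1)$, where $K'=1+\delta_N^2\kappa$. This adversary uses $M=0$.*

*Both parts also hold in the Euclidean norm.*

As $n\to\infty$, part (a) matches Theorem 1 exactly for every $k$.

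### 3.2 Nested damping for a fixed loss

The example in (1) is harmful because it mixes curvatures that differ by a large factor. The idea of the method is to use $J$ only within a window of curvatures whose ratio is about $1/\delta$. A recursive call handles everything above the window, and damping hides everything below it.

Suppose that $\delta_M,\delta_N\le\delta=2^{-b}$. Put

$$\omega=\frac1{64\delta},\qquad \nu_j=\max\{0,\ (\mu+5L)\omega^{-j}-\mu\},$$

and let $r$ be the first index with $\nu_r=0$. For $j<r$, put

$$\Delta_j=\nu_j-\nu_{j+1},\qquad A_j=(H+\nu_{j+1}I)(H+\nu_jI)^{-1}.$$

The routine $S_j(c,z)$ improves an estimate $z$ of the solution of $\nabla\mathcal L(x)+\nu_jx=c$.

> **Nested damping**
>
> $S_0(c,z)$ returns $z-(H+\nu_0I)^{-1}\big(\nabla\mathcal L(z)+\nu_0z-c\big)$.
>
> $S_{j+1}(c,z)$ performs the following update twice and returns $z$:
> $$z\leftarrow z-A_j^{-1}\big(z-S_j(c+\Delta_jz,\ z)\big). \tag{2}$$

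**Theorem 3** (Rate of nested damping). *In the fixed-loss model, let $\delta_M,\delta_N\le2^{-b}$ with $b\ge7$. For every $J$ and every $z$,*

$$\|S_r(0,z)-\theta^*\|\le2^{-b}\|z-\theta^*\|.$$

*The call uses $2^r\le12\,\kappa^{1/(b-6)}$ gradient evaluations.*

The method stores $O(r)$ vectors and averages at most three damped solves with $H$ per gradient. Repeating the call gives linear convergence.

### 3.3 A lower bound for a fixed loss

Nested damping doubles its cost whenever $\kappa$ grows by a factor of order $1/\delta$. The next theorem shows that this doubling is necessary.

**Theorem 4** (Lower bound for a fixed quadratic). *Let $\delta_N=2^{-b}$ with $b\ge3$, and let $\kappa\ge4^{b+3}$. There is a nominal $H$ of condition number at most $\kappa$ and dimension at most $\kappa^{3/(b+3)}$, and a random quadratic loss with Hessian in $\mathcal H$, such that every optimizer satisfies*

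$$\mathbb E\|\theta_k-\theta^*\|^2\ge\tfrac12\|\theta^*\|^2\qquad\text{for all }k\le\tfrac18\,\kappa^{1/(b+3)}.$$

*Here $\|\theta^*\|$ is a positive constant, and $M=0$.*

The hard loss is a chain of springs, along which information travels one link per gradient. We build it by splitting every link in two, $r$ times. The links have two types, which follow the period-doubling substitution $\mathsf A\to\mathsf{AB}$, $\mathsf B\to\mathsf{AA}$. With suitable lengths and variable scales, the Hessian remains a small multiplicative perturbation of a diagonal matrix. Each doubling of the chain costs only a factor $8/\delta_N$ in condition number.

## 4 Consequences

Bao et al. simulate the singular values $1/\sqrt i$, which are all distinct. The left perturbation can merge nearby singular values, so our lower bounds apply to this spectrum too.

**Corollary 5** (Power-law spectrum). *Let $J=\operatorname{diag}(i^{-1/2})_{i\le d}$, so that $\kappa=d$. Let $\delta_M=\delta_N=2^{-b}$, with $b\ge7$ and $d\ge8^{b+6}$. There are random instances on which every optimizer has $\mathbb E\|\theta_k-\theta^*\|^2\ge\frac12\|\theta^*\|^2>0$,*

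*(a) for $k\le4^{-b}d/16$ in the drift model;*

*(b) for $k\le d^{1/(b+6)}/16$ in the fixed-loss model.*

On the same spectrum, Theorem 1 halves the error in the $P$-norm in $O(4^{-b}d)$ steps. Theorem 3 needs at most $12\,d^{1/(b-6)}$ gradients.

> **Insight 1:** under drift and with large multiplicities, the right damping leaves nothing for momentum to gain.

Dropping two factors of $F$ gives a lower bound, and evaluating $F$ at $2L$ gives an upper bound:

$$1+4\varepsilon\kappa\ \le\ 1+\varepsilon\kappa\,\frac{(t/L)^2}{t/L-1}\ \le\ F(t)\ \le\ \frac{(2+4\varepsilon\kappa)(1+2\varepsilon)}{1-1/(2\kappa)}. \tag{3}$$

Let $\delta_M,\delta_N\to0$ with $\delta_N^2\kappa\to\infty$. Then (3) forces $t/L\to2$, and so

$$K\sim4\delta_N^2\kappa,\qquad \nu\sim\delta_N^2L.$$

The optimal damping is the top curvature times the squared size of the right perturbation. The left perturbation does not affect it.

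> **Insight 2:** allowing arbitrary drift can cost almost a full power of the condition number.

For fixed $b$, the drift model has exponent $1$ in $\kappa$, while the fixed-loss model has exponent $1/(b+O(1))$. A certificate valid for all sequences in $\mathcal J$ cannot detect this improvement, however tight its LMI is. The statement is asymptotic: with our constants, nested damping overtakes the guarantee of Section 2.3 only for $b>8$ and $\kappa$ far above $4^b$.

> **Insight 3:** terms of second order in $N$ matter once $\delta_N$ reaches $\kappa^{-1/2}$.

For $M=0$, Bao et al. replace the perturbed Hessian by $H+NH+HN^\top$. With the choice (1), this has the block

$$\begin{pmatrix}\mu&\delta_NL\\ \delta_NL&L\end{pmatrix},$$

which is singular at $\delta_N=\kappa^{-1/2}$. No optimizer can then locate $\theta^*$ in the expanded model. In the unexpanded model with $\delta_M=0$ and the same $\delta_N$, (3) gives $K\le6+o(1)$ as $\kappa\to\infty$.

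## 5 Related work on optimal rates under uncertainty

**Sector-bounded gradients.** Lessard et al. (2016) introduced the certification method on which Bao et al. build. Lessard & Seiler (2020) showed that gradient descent is optimal among linear time-invariant methods for sector-bounded gradients. Guille-Escuret et al. (2022) proved its exact optimality among first-order methods under a restricted secant inequality and an error bound. These are the closest precedents for Theorem 2, and our adversary borrows the latter paper's idea of a shrinking sphere of possible minimizers. The new step is to couple two eigenspaces through the right perturbation and show that one damping value is exactly optimal.

**Other perturbation models.** Ugrinovskii et al. (2023) derive the optimality of heavy-ball momentum on quadratics from gain margins. Vasin & Gasnikov (2026) give lower bounds under relative gradient errors. Pasechnyuk-Vilensky & Takáč (2026) study the first-order sensitivity of Chebyshev methods to Hessian variation. The optimizers in these works do not precondition with a nominal Hessian.

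**Damping.** El Ghaoui & Lebret (1997) obtain Tikhonov regularization from a static least-squares problem with additive uncertainty. Our damping instead optimizes the rate of an iteration that converges to the exact minimizer.

## 6 Other related work

Update (2) is a preconditioned, inexact proximal point step (Rockafellar, 1976; Lin et al., 2019). Recursion across scales appears in multilevel preconditioning (Axelsson & Vassilevski, 1989), in methods for objectives with separated scales (Kelner et al., 2022), and in chains of regularized linear systems (Dereziński & Sidford, 2025). Our setting has neither spectral gaps nor a spectral approximation of the full Hessian. It relies on Lemma 6 below, which is in the spirit of relative perturbation theory (Eisenstat & Ipsen, 1995).

Theorem 4 starts from the classical chain quadratic (Nesterov, 2004) and factors it in a hierarchical basis (Yserentant, 1986). Random rotations are a standard way to hide a matrix from adaptive queries (see Chewi et al., 2023). The new ingredient is the two-type splitting rule, which places a long chain inside $\mathcal H$.

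## References

O. Axelsson and P. S. Vassilevski. Algebraic multilevel preconditioning methods I. *Numerische Mathematik*, 56, 1989.

X. Bao, J. W. Simpson-Porco, and R. Grosse. A robust control framework for stochastic neural network training. Manuscript.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.

S. C. Eisenstat and I. C. F. Ipsen. Relative perturbation techniques for singular value problems. *SIAM J. Numer. Anal.*, 32, 1995.

L. El Ghaoui and H. Lebret. Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.*, 18, 1997.

C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.

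J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. *ACC*, 2020.

H. Lin, J. Mairal, and Z. Harchaoui. An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration. *SIAM J. Optim.*, 29, 2019.

J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

D. Pasechnyuk-Vilensky and M. Takáč. Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method. arXiv:2606.16671, 2026.

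R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976.

V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593, 2023.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

H. Yserentant. On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49, 1986.

## A Table of notations

| Symbol | Description |
|---|---|
| $J$, $H$ | Nominal Jacobian and Hessian |
| $\mu$, $L$, $\kappa$ | Extreme eigenvalues and condition number of $H$ |
| $\mathcal J$, $\mathcal H$ | Sets of perturbed Jacobians and Hessians |
| $\delta_M$, $\delta_N$ | Bounds on the left and right perturbations |
| $b$ | Accuracy in bits, not necessarily an integer |
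| $K$, $\rho$ | Effective condition number and rate under drift |
| $\nu$, $\eta$, $P$ | Damping, learning rate and preconditioner under drift |
| $\nu_j$, $S_j$ | Damping and routine at level $j$ of nested damping |

## B Deferred proofs

### B.1 Proof of Theorem 1

Write $\delta=\delta_N$. For any $t>L$, put $s=\mu L/(\varepsilon t)$ and define

$$h_+(\lambda)=\frac{t\lambda}{t-\lambda}+t\delta^2=(1-\delta^2)\frac{\lambda+\varepsilon t}{1-\lambda/t},$$

$$h_-(\lambda)=\frac{s\lambda}{s+\lambda}-s\delta^2=(1-\delta^2)\frac{\lambda-\varepsilon s}{1+\lambda/s}.$$

For $\lambda\in[\mu,L]$ and real $x,y$, completing squares gives

$$\frac{s\lambda}{s+\lambda}x^2-sy^2\ \le\ \lambda(x+y)^2\ \le\ \frac{t\lambda}{t-\lambda}x^2+ty^2. \tag{4}$$

Equality holds on the left at $y=\alpha_-(\lambda)x$ and on the right at $y=\alpha_+(\lambda)x$, where

$$\alpha_-(\lambda)=-\frac{\lambda}{s+\lambda},\qquad\alpha_+(\lambda)=\frac{\lambda}{t-\lambda}.$$

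Apply (4) coordinatewise to a vector $x$ and to $y=N^\top x$, which has $\|y\|\le\delta\|x\|$. For every $H'\in\mathcal H$ this gives

$$(1-\delta_M)^2h_-(H)\preceq H'\preceq(1+\delta_M)^2h_+(H).$$

With $C=(1-\delta^2)^2\mu L$, substitution shows that

$$F(t)=\frac{h_+(\mu)}{h_-(\mu)}=\frac{h_+(L)}{h_-(L)}=\frac{h_+(\mu)h_+(L)}{C}=\frac{C}{h_-(\mu)h_-(L)}. \tag{5}$$

Now let $t$ be the minimizer. On $[\mu,L]$, the convex function $h_+$ lies below its chord, which is

$$\lambda\mapsto\frac{t^2}{(t-\mu)(t-L)}\,(\lambda+\nu).$$

The concave function $h_-$ lies above its own chord. By (5), that chord is the one just displayed, divided by $F(t)$. Therefore, with $U=(1+\rho)/\eta$,

$$(U/K)\,P\preceq H'\preceq U P\qquad\text{for all }H'\in\mathcal H. \tag{6}$$

Since $(1+\rho)/K=1-\rho$, the eigenvalues of $I-\eta P^{-1/2}H'P^{-1/2}$ lie in $[-\rho,\rho]$. This proves the contraction.

It remains to show that $\nu\ge0$. We have $\partial_th_+=\delta^2-\alpha_+^2$ and $\partial_sh_-=\alpha_-^2-\delta^2$. Differentiate the logarithms of the last two expressions in (5). Since $F'(t)=0$ and $ds/dt\ne0$, both signs give

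$$\sum_{\lambda\in\{\mu,L\}}\frac{\alpha_\pm(\lambda)^2-\delta^2}{h_\pm(\lambda)}=0. \tag{7}$$

Let $\psi(\alpha)=(\alpha^2-\delta^2)/(\alpha+\delta^2)$, which is increasing for $\alpha>0$. Because $h_+=t(\alpha_++\delta^2)$, equation (7) says that $\psi(\alpha_+(\mu))+\psi(\alpha_+(L))=0$. On the other hand,

$$\psi(\alpha)+\psi(\delta^2/\alpha)=\frac{(\alpha^2-\delta^2)^2}{(\alpha+\delta^2)(\alpha+\alpha^2)}\ge0.$$

Hence $\alpha_+(\mu)\alpha_+(L)\le\delta^2$, which is equivalent to $\nu\ge0$. □

### B.2 Proof of Theorem 2

**Two extremal Hessians.** Work first in two dimensions, with $H=\operatorname{diag}(\mu,L)$. Let $x$ have coordinates $x_\lambda=h_-(\lambda)^{-1/2}$, and put $y^\pm_\lambda=\alpha_\pm(\lambda)x_\lambda$. By (5) and (7), both $y^+$ and $y^-$ have norm $\delta_N\|x\|$.

Let $H^\pm$ be the Hessian given by $M=\pm\delta_MI$ and $N^\top=y^\pm x^\top/\|x\|^2$. The equality cases of (4) show that $x$ attains the upper bound in (6) for $H^+$ and the lower bound for $H^-$. A positive semidefinite matrix annihilates any vector on which its quadratic form vanishes, so

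$$H^+x=UPx,\qquad H^-x=(U/K)Px. \tag{8}$$

**Revealing directions.** Fix the optimizer's random seed. For $\lambda\in\{\mu,L\}$, choose an $n$-dimensional subspace of the $\lambda$-eigenspace and a uniform unit vector $o_\lambda$ in it, independently. Put $\theta^*=-\sum_\lambda x_\lambda o_\lambda$.

We maintain a hidden subspace $W_\lambda$, initially the whole chosen subspace. Let $z_\lambda$ be the projection of $o_\lambda$ onto $W_\lambda$. To *reveal* a unit vector $q\in W_\lambda$ is to announce $q$ and $\langle q,z_\lambda\rangle$, and then replace $W_\lambda$ by $W_\lambda\cap q^\perp$.

Every vector we reveal is either determined by earlier announcements or drawn uniformly at a known angle to $z_\lambda$. Both operations preserve the following property: given the announcements, $z_\mu$ and $z_L$ are independent and uniform on spheres of known radii in $W_\mu$ and $W_L$. Indeed, their conditional law remains invariant under separate rotations of the two new hidden subspaces.

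**Part (a).** Each round starts with equal radii. On receiving $\theta_j$, the adversary takes three steps.

1. For each $\lambda$, it reveals the direction of the projection of $\theta_j$ onto $W_\lambda$, if that projection is nonzero.
2. If the radii now differ, it reveals a direction at the angle that reduces the larger radius to the smaller one. Call the common radius $R$.
3. For each $\lambda$, it draws a uniform unit vector $q_\lambda\in W_\lambda$ at angle $\arcsin\rho$ to $z_\lambda$.

The plane spanned by $z_\lambda$ and $q_\lambda$ has an orthonormal basis $(f_\lambda^+,f_\lambda^-)$ in which

$$z_\lambda=\frac{R\,(1,\sqrt K)}{\sqrt{K+1}},\qquad q_\lambda=\frac{(\sqrt K,1)}{\sqrt{K+1}}.$$

Let $H_j$ act as $H^\pm$ on $\operatorname{span}(f^\pm_\mu,f^\pm_L)$, and as $H$ on the orthogonal complement of these two planes. All three subspaces are invariant under $J$, so block-diagonal choices of $M$ and $N$ show that $H_j\in\mathcal H$.

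We have $\theta_j-\theta^*=y+\sum_\lambda x_\lambda z_\lambda$, where $y$ is known and orthogonal to both hidden subspaces. By (8), $g_j$ equals $Hy$ plus known multiples of $q_\mu$ and $q_L$. Revealing these two vectors therefore determines $g_j$, and it multiplies both radii by $\rho$.

Each round removes at most three dimensions from each $W_\lambda$. Step 1 thus removes an expected fraction at most $1/(n-3k)$ of each squared radius. It multiplies the smaller squared radius by a factor whose conditional mean is at least $1-2/(n-3k)$.

After $k$ rounds, apply step 1 once more, to $\theta_k$. If $R$ is now the smaller radius, then $\|\theta_k-\theta^*\|\ge R\|\theta^*\|$ in either norm. Taking expectations proves (a).

**Part (b).** Take $\theta^*=-o_\mu$ and write $z=z_\mu$. After step 1, let $R=\|z\|$ and $a=\langle e_L,\theta_j\rangle$. Let $\sigma$ be the sign of $a$, with $\sigma=1$ if $a=0$.

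Draw a uniform unit vector $q\in W_\mu$ with $\langle q,z\rangle=R/\sqrt{K'+1}$. Use $M=0$ and $N=\sigma\delta_Nqe_L^\top$. Direct multiplication shows that $g_j$ is a known vector plus

$$\mu z+\gamma q,\qquad\text{where }\ \gamma=\delta_NL\big(|a|+\delta_N\langle q,z\rangle\big)\ge\frac{\delta_N^2LR}{\sqrt{K'+1}}.$$

The vector $\mu z+\gamma q$ has known length, and its direction is uniform at a known angle to $z$. The cotangent of that angle is

$$\frac{\mu R\sqrt{K'+1}}{\gamma\sqrt{K'}}+\frac1{\sqrt{K'}}\le\frac{2\sqrt{K'}}{K'-1}.$$

Its sine is therefore at least $(K'-1)/(K'+1)$. Revealing this direction determines $g_j$, and the proof ends as in (a). □

### B.3 Proof of Theorem 3

We first bound the effect of the perturbation on one window of curvatures.

**Lemma 6.** *Let $\delta_M,\delta_N\le\delta\le2^{-7}$, $H'\in\mathcal H$ and $j<r$. Put $A=A_j$ and $A'=I-\Delta_j(H'+\nu_jI)^{-1}$. For all vectors $f,e$,*

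$$|f^\top(A'-A)e|\le3\delta\big(\|Af\|\|e\|+\|f\|\|Ae\|\big)+2\delta^2\|f\|\|e\|. \tag{9}$$

*Proof.* Write $H'=X\tilde HX^\top$, where $X=I+N$ and $(1-\delta)^2H\preceq\tilde H\preceq(1+\delta)^2H$. Define

$$Q=(I+\nu_jH^{-1})^{-1},\qquad Q'=(I+\nu_jH'^{-1})^{-1}.$$

Then $Q'=X\hat QX^\top$, where $\hat Q=(X^\top X+\nu_j\tilde H^{-1})^{-1}$. Comparing the two summands of $\hat Q^{-1}$ with those of $Q^{-1}$ gives $(1-\delta)^2Q\preceq\hat Q\preceq(1-\delta)^{-2}Q$. In particular,

$$-3\delta Q\preceq\hat Q-Q\preceq3\delta Q.$$

Take $\|f\|=\|e\|=1$, and put $f'=X^\top f$, $e'=X^\top e$ and $a=\|Qf\|+\|Qe\|$. Since $\|Q\|\le1$,

$$|f'^\top Qe'-f^\top Qe|\le\delta a+\delta^2,$$

$$|f'^\top(\hat Q-Q)e'|\le\tfrac{3\delta}2\big(f'^\top Qf'+e'^\top Qe'\big)\le\tfrac{3\delta}2\big((1+2\delta)a+2\delta^2\big).$$

Adding these bounds gives $|f^\top(Q'-Q)e|\le3\delta a+2\delta^2$.

Finally, put $\zeta=\Delta_j/\nu_j\in(0,1]$. Then $A'-A=\zeta(Q'-Q)$ and $A=(1-\zeta)I+\zeta Q$. The latter identity gives $\zeta\|Qv\|\le\|Av\|$ for every $v$, and (9) follows. □

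Let $x_j(c)$ be the unique solution of $\nabla\mathcal L(x)+\nu_jx=c$. By strong convexity and the inverse function theorem, $x_j$ is $C^1$, with derivative $(H'+\nu_jI)^{-1}$ for some $H'\in\mathcal H$ at each point. We prove by induction that

$$\|S_j(c,z)-x_j(c)\|\le\delta\,\|z-x_j(c)\|\qquad\text{for all }c,z. \tag{10}$$

**Base case.** The routine $S_0$ multiplies the error by $(H+\nu_0I)^{-1}(H-\bar H)$, where $\bar H$ is an average of Hessians along a segment. We have $\|H-\bar H\|\le((1+\delta)^4-1)L\le5\delta L$ and $\nu_0=5L$. This gives (10).

**Induction step.** Put $A=A_j$, $z^*=x_{j+1}(c)$ and $p(z)=x_j(c+\Delta_jz)$. Then $p(z^*)=z^*$, and

$$\|A\|\le1,\qquad\|A^{-1}\|=\frac{\mu+\nu_j}{\mu+\nu_{j+1}}\le\omega.$$

Let $e=z-z^*$. Integrating along the segment from $z^*$ to $z$ gives $z-p(z)=\bar Ae$, where $\bar A$ is an average of matrices $A'$ from Lemma 6. Inequality (9) is preserved by averaging, so it holds for $\bar A$. In particular, $\|\bar A-A\|\le7\delta$.

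By the induction hypothesis, the inner call in (2) returns $p(z)+\xi$, where

$$\|\xi\|\le\delta\|\bar Ae\|\le\delta\|Ae\|+7\delta^2\|e\|.$$

The error $e^+$ after the update satisfies $Ae^+=(A-\bar A)e+\xi$. Hence, for every $f$,

$$|f^\top Ae^+|\le3\delta\|Af\|\|e\|+4\delta\|f\|\|Ae\|+9\delta^2\|f\|\|e\|.$$

First let $f$ range over unit vectors. Then take $f=A^{-1}h$ for unit vectors $h$, and use $\delta\omega=1/64$. This gives

$$\|Ae^+\|\le8\delta\|e\|,\qquad \|e^+\|\le4\delta\|e\|+\tfrac1{16}\|Ae\|.$$

Let $e_0,e_1,e_2$ be the errors before, between and after the two updates. The first update gives $\|e_1\|\le\frac18\|e_0\|$ and $\|Ae_1\|\le8\delta\|e_0\|$. The second gives

$$\|e_2\|\le4\delta\cdot\tfrac18\|e_0\|+\tfrac1{16}\cdot8\delta\|e_0\|=\delta\|e_0\|.$$

This proves (10) at level $j+1$.

**Cost.** We have $x_r(0)=\theta^*$, and $S_r$ uses $2^r$ gradients, with $r=\lceil\log_\omega(1+5\kappa)\rceil$. Since $\log_2\omega=b-6\ge1$,

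$$2^r\le2(6\kappa)^{1/(b-6)}\le12\,\kappa^{1/(b-6)}.\qquad\square$$

### B.4 Proof of Theorem 4

Put

$$\tau=\delta_N/2,\qquad\Gamma=4/\tau=2^{b+3},\qquad r=\lfloor\log_\Gamma\kappa\rfloor-2\ge0,\qquad m=2^r.$$

Then $\frac18\kappa^{1/(b+3)}<m\le\frac14\kappa^{1/(b+3)}$.

**Step 1: the path.** Each node $v$ has a scale $s_v>0$, and each edge has a length and a type. Call the endpoint of larger scale *heavy* and the other one *light*. Start with one type-$\mathsf A$ edge of length $1$, whose endpoints have scales $1$ and $\tau$.

In each of $r$ rounds, split every edge by inserting a node $v$. If the edge has light end $u$ and heavy end $w$, place $v$ at a fraction $f$ of the length from $u$, as follows.

| Type of $uw$ | $f$ | $s_v$ | Type of $uv$ | Type of $vw$ |
|---|---|---|---|---|
| $\mathsf A$ | $\tau$ | $2s_w$ | $\mathsf A$ | $\mathsf B$ |
| $\mathsf B$ | $1/2$ | $s_w/\tau$ | $\mathsf A$ | $\mathsf A$ |

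The new node is the heavy end of both new edges. By induction, every type-$\mathsf A$ edge has $s_u\le\tau s_w$.

Define the *stiffness* of an edge as its heavy scale squared, divided by its length. Passing from parent to child multiplies the stiffness by

- $\Gamma$, from type $\mathsf A$ to type $\mathsf A$;
- $4/(1-\tau)\le8$, from type $\mathsf A$ to type $\mathsf B$;
- $\Gamma^2/8$, from type $\mathsf B$ to type $\mathsf A$.

After $j$ rounds, type-$\mathsf A$ edges therefore have stiffness at most $\Gamma^j$, and type-$\mathsf B$ edges at most $8\Gamma^{j-1}$. All stiffnesses lie in $[1,\Gamma^j]$.

Number the final nodes $0,\dots,m$ along the path, so that $s_0=1$ and $s_m=\tau$. Let $\ell_v$ be the length of the edge from $v-1$ to $v$.

**Step 2: factoring the energy.** For $x\in\mathbb R^{m+1}$, put $\phi_v=s_vx_v$ and

$$\mathcal E(x)=\phi_0^2+\sum_{v=1}^m\frac{(\phi_v-\phi_{v-1})^2}{\ell_v}.$$

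The split of an edge of length $\ell$ can be undone with the identity

$$\frac{(\phi_v-\phi_u)^2}{f\ell}+\frac{(\phi_w-\phi_v)^2}{(1-f)\ell}=\frac{(\phi_w-\phi_u)^2}{\ell}+\lambda_v\big(x_v-E_{vu}x_u-E_{vw}x_w\big)^2.$$

Here $E_{vu}=(1-f)s_u/s_v$ and $E_{vw}=fs_w/s_v$, and $\lambda_v$ is the sum of the two children's stiffnesses. After undoing all splits, we are left with

$$\phi_0^2+(\phi_m-\phi_0)^2=2\big(x_0-\tfrac\tau2x_m\big)^2+\tfrac{\tau^2}2x_m^2.$$

Set $\lambda_0=2$, $\lambda_m=\tau^2/2$ and $E_{0m}=\tau/2$, and let all unspecified entries of $E$ be zero. With $\Lambda=\operatorname{diag}(\lambda_v)$,

$$\mathcal E(x)=\|\Lambda^{1/2}(I-E)x\|^2. \tag{11}$$

All $\lambda_v$ lie in $[\tau^2/2,\,2\Gamma^r]$. The condition number of $\Lambda$ is thus at most $\Gamma^{r+2}/4\le\kappa$.

**Step 3: the perturbation is small.** Every entry of $E$ lies in $[0,\tau/2]$, and each row has at most two nonzero entries. The row sums are therefore at most $\tau$.

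For a column sum, fix a node and follow the edge on one side of it through the rounds. After at most two splits, the node is the light end of a type-$\mathsf A$ edge. It stays so, and the ratio of light to heavy scale halves at each later split. That side contributes at most

$$\tfrac\tau2+\tfrac\tau2+\big(\tfrac\tau2+\tfrac\tau4+\cdots\big)=2\tau.$$

Each node has at most two sides, and node $m$ has one side and the extra entry $E_{0m}$. The column sums are thus at most $4\tau$, and

$$\|E\|\le\sqrt{\tau\cdot4\tau}=\delta_N.$$

**Step 4: hiding the path.** Let $n=10m^2$, and give each node a block $\theta^{(v)}\in\mathbb R^n$. The dimension is $(m+1)n\le20m^3\le\kappa^{3/(b+3)}$. Take $J=\Lambda^{1/2}\otimes I_n$.

Let $O_1,\dots,O_m$ be independent Haar-distributed orthogonal matrices, and fix a unit vector $o_0$. Define

$$\mathcal L(\theta)=\frac12\|\theta^{(0)}-o_0\|^2+\frac12\sum_{v=1}^m\frac{\|s_v\theta^{(v)}-s_{v-1}O_v\theta^{(v-1)}\|^2}{\ell_v}.$$

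Let $G$ be block diagonal with blocks $G_0=I$ and $G_v=O_v\cdots O_1$. It commutes with $J$. By (11), the Hessian of $\mathcal L$ is $J'^\top J'$, where

$$J'=J(I+N)^\top,\qquad N^\top=-G(E\otimes I_n)G^\top.$$

Step 3 shows that $J'\in\mathcal J$.

The minimizer has blocks $o_v/s_v$, where $o_v=G_vo_0$. For $x=(1/s_v)_v$, the vector $(I-E)x$ has only two nonzero entries, $1/2$ and $1/\tau$. Since $\delta_N\le1/8$,

$$\|\theta^*\|^2=\|x\|^2\le\frac{\tau^{-2}+1/4}{(1-\delta_N)^2}\le\tfrac32\tau^{-2}. \tag{12}$$

**Step 5: information moves one edge per query.** Fix the optimizer's seed. We answer each query $\theta_j$ with all the vectors $O_v\theta_j^{(v-1)}$ and $O_v^\top\theta_j^{(v)}$, which together determine the gradient. Define

$$V_{v,i}=\operatorname{span}\{\theta_j^{(v)},\ O_{v+1}^\top\theta_j^{(v+1)}:\ j<i\},$$

omitting the second kind of vector when $v=m$. This space has dimension at most $2i$. Let $\Pi_{v,i}$ be the projection onto it, and put $a(v,i)=\mathbb E\|\Pi_{v,i}o_v\|^2$. Note that $a(v,0)=0$.

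Fix $v<m$ and $i<m$. Condition on the first $i$ answers and on every rotation except $O_{v+1}$. This determines $o_v$, $V_{v,i}$, the next query $\theta_i$, and $V_{v+1,i+1}$.

Under this conditioning, $O_{v+1}$ is uniform among the orthogonal matrices with the observed restriction to $V_{v,i}$. This follows by induction over the queries: each query depends only on earlier answers, and each answer fixes one more value of $O_{v+1}$ and one of its transpose.

Hence $o_{v+1}=O_{v+1}o_v$ is the sum of two vectors. One is determined and has norm $\|\Pi_{v,i}o_v\|$. The other is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $n-2i$. Projecting onto $V_{v+1,i+1}$ and taking expectations gives

$$a(v+1,i+1)\le a(v,i)+\frac{2i+2}{n-2i}.$$

For $k<m$, iterate this from $a(m-k-1,0)=0$ to obtain

$$a(m,k+1)\le\frac{m(m+1)}{n-2m}\le\frac14.$$

The last block of $\theta_k$ lies in $V_{m,k+1}$, and the last block of $\theta^*$ is $o_m/\tau$. Together with (12), this yields

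$$\mathbb E\|\theta_k-\theta^*\|^2\ge\tfrac34\tau^{-2}\ge\tfrac12\|\theta^*\|^2.\qquad\square$$

### B.5 Proof of Corollary 5

Write $\delta=2^{-b}$. Theorems 2(b) and 4 use only the right perturbation. We may therefore fix a diagonal $M$ and apply them to $(I+M)J$.

**Part (a).** For $(1-\delta)^2d\le i\le d$, take $M_{ii}=\sqrt{i/d}-1\in[-\delta,0]$, and set the other entries to zero. The eigenvalue $\mu=1/d$ then has multiplicity $n\ge\delta d$, and $K'=1+\delta^2d$.

For $k\le\delta^2d/16$, Bernoulli's inequality bounds the factor in Theorem 2(b) from below by

$$\Big(1-\frac{2(k+1)}{n-3k}\Big)\Big(1-\frac{4k}{K'+1}\Big)\ge\frac9{10}\cdot\frac34>\frac12.$$

**Part (b).** Use the construction of Appendix B.4 with $r=\lfloor\log_{8\Gamma}d\rfloor-3\ge0$. Since $8\Gamma=2^{b+6}$, its path has $m>d^{1/(b+6)}/16$ edges. Its dimension is $d_0\le20\cdot8^r$. Rescale the loss and its nominal Hessian so that the largest nominal eigenvalue is $\delta/d_0$.

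For each coordinate, with nominal eigenvalue $\lambda$, the interval $[1/\lambda,(1+\delta)^2/\lambda]$ has length at least $2d_0$. We can therefore assign distinct integers $i$ to the coordinates, each within its own interval. Every assigned integer is at most

$$(1+\delta)^2\,\frac{d_0}{\delta}\cdot\frac{\Gamma^{r+2}}4\le8^r\,\Gamma^{r+3}\le d.$$

Taking $M_{ii}=\sqrt{i\lambda}-1\in[0,\delta]$ embeds the hard instance in these coordinates. On the remaining coordinates, use the nominal quadratic with minimizer zero. Step 5 of Appendix B.4 then gives the bound for all $k<m$. □
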